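\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}_n}

\title{A Short Proof of Robust Variable Selection in\\ High-dimensional Nonparametric Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse additive model can be fitted robustly by combining B-splines, the density power divergence loss and a nonconcave group penalty. The main theorem of Chatla and Mandal states that, for sub-Weibull errors, this criterion has a strict local minimizer that discards the zero components and estimates the others at a nearly optimal rate. We give a short proof of the theorem in a corrected form. A correction is unavoidable: we present three examples that satisfy the printed hypotheses and violate the conclusion. For the SCAD and MCP penalties with divergence parameter in $(0,1)$, the only hypothesis we add is a lower bound on the penalty parameter. The probabilistic part of the proof uses only the inequalities of Markov, Chebyshev and Hoeffding. It requires no tail condition on the errors, and it removes the logarithmic and tail-dependent terms from the rate.

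\medskip\noindent\textbf{Keywords} Additive model $\cdot$ Density power divergence $\cdot$ Nonconcave penalty $\cdot$ B-splines
\end{abstract}

\section{Introduction}

In an additive model, a regression function of many variables can be estimated at a univariate rate \cite{stone}. We observe $n$ independent copies $(Y_i,X_i)$ of a response $Y$ and a covariate vector $X\in[0,1]^p$ satisfying
\begin{equation}\label{eq:model}
Y_i=\mu+\sum_{j=1}^p g_j(X_{ij})+\epsilon_i,\qquad \E g_j(X_{ij})=0 .
\end{equation}
The dimension $p$ may grow with $n$, but only $g_1,\dots,g_q$ are nonzero.

For the squared error loss, the selection of these components by splines and group penalties is studied in \cite{xue} and \cite{hhw}. Robust spline fits of partially linear additive models appear in \cite{bm}, and with component selection in \cite{martinez}. For high-dimensional linear models, \cite{loh} analyzes nonconvex losses with a bounded score, \cite{luo} extends that analysis to group penalties, and \cite{gm} uses the density power divergence (DPD) of \cite{basu}.

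Chatla and Mandal \cite{cm} apply the DPD loss to \eqref{eq:model}, with $m=m_n$ basis functions per component and penalty parameter $\lambda$. Their Theorem 2 assumes components of smoothness $d$ and sub-Weibull errors of order $\alpha$, together with $m\to\infty$, $m\log(pm)/n\to0$ and $\lambda^2m\to0$. It asserts that, with probability tending to one, some strict local minimizer has $\widehat\beta_j=0$ for all $j>q$. It also bounds the distance to the true spline coefficients $\beta_j^*$:
\begin{equation}\label{eq:cm}
\sum_{j=1}^q|\widehat\beta_j-\beta_j^*|^2=O_p\left(\frac{m^2\log(pm)}{n}+\frac{m^{3-2\alpha^*}\{\log(pm)\}^{2/\alpha}}{n^{2-2\alpha^*}}+\frac mn+\frac1{m^{2d-1}}+q\lambda^2\right),
\end{equation}
where $\alpha^*=\max\{0,1-1/\alpha\}$. Their argument rests on a maximal inequality in generalized Bernstein--Orlicz norms, the eigenvalue lemmas of \cite{hhw}, a second-order expansion of the group penalty, and the characterization of local optima in \cite{fanlv}.

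This paper makes two contributions.
\begin{itemize}
\item We show that the printed statement is false, and we repair it. It needs a lower bound on $\lambda$, a penalty that flattens at the signal, and positive curvature of the population loss. We prove that the last requirement is automatic for the usual values of the DPD parameter.
\item We prove the repaired theorem, with a sharper rate, using none of the four tools above. Two observations make this possible. First, the errors enter only through bounded functions, so their tails are irrelevant. Second, the hypothesis $\lambda^2m\to0$ makes an $L_2$ ball of splines of radius $\lambda$ uniformly small. One variance calculation then shows that the loss is convex on this ball. The $L_2$ rate and the sparsity each follow from one comparison of values of the criterion.
\end{itemize}

The plan of minimizing over the true submodel and then examining the other directions goes back to \cite{fanli,fanlv} and is also that of \cite{cm}. Our added conditions on the penalty are group versions of conditions in \cite{fanlv}. The use of a bounded score and local convexity follows \cite{loh}, and the variance calculation is familiar from series estimation \cite{newey}.

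Sections \ref{sec:back} and \ref{sec:method} describe the loss, the penalty and the estimator. Section \ref{sec:asymp} states the results, and Section \ref{sec:concl} concludes. All proofs are in the Supplementary Material that follows the references.

\section{Background}\label{sec:back}

We write $\Pn$ for the sample mean, $\|h\|_n^2=\Pn h^2$ for the empirical norm, and $\|h\|$ for the $L_2$ norm under Lebesgue measure. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

\subsection{Density Power Divergence}

With a $N(0,\sigma^2)$ target and tuning parameter $\nu>0$, the DPD loss of a residual $x$ is, up to an additive constant,
\[
\rho(x)=-\frac{1+\nu}{\nu(2\pi\sigma^2)^{\nu/2}}\exp\left(-\frac{\nu x^2}{2\sigma^2}\right).
\]
As in the proofs of \cite{cm}, $\nu$ and $\sigma$ are held fixed. The functions $\rho'$, $\rho''$ and $\rho'''$ are bounded. The loss is not convex, since $\rho''(x)<0$ when $\nu x^2>\sigma^2$.

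\subsection{Nonconcave Penalty}

The penalty $P_\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $P_\lambda'(0+)=c_P\lambda$ for a constant $c_P>0$. These properties are part of Condition 1 of \cite{cm}. Put $t_0=\frac12\min_{j\le q}\|g_j\|$. The slope and the concavity of the penalty at the signal are measured by
\[
a_n=P_\lambda'(t_0),\qquad \kappa_n=\sup_{t_0\le s<t}\frac{P_\lambda'(s)-P_\lambda'(t)}{t-s}.
\]
The SCAD \cite{fanli} and MCP \cite{zhang} penalties are constant beyond a fixed multiple of $\lambda$. For them, $a_n=\kappa_n=0$ once $\lambda$ is small.

\section{Methodology}\label{sec:method}

\subsection{Spline Basis}

Let $\cG$ be the space of splines of fixed order $r$ on $[0,1]$ with equally spaced knots, and let $b=(b_1,\dots,b_{m+1})^T$ be its B-spline basis. Following \cite{cm}, we center the B-splines and omit the last one:
\[
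B_{kj}=b_k-\Pn b_k(X_j),\qquad B_j=(B_{1j},\dots,B_{mj})^T .
\]
Let $\cF$ be the space of sums $\sum_{j\le p}s_j(x_j)$ with $s_j\in\cG$. Let $\cA\subset\cF$ consist of the sums that involve only $x_1,\dots,x_q$. Neither space is random. Each $f\in\cF$ has a unique decomposition
\[
f=\Pn f+\sum_{j=1}^p f_j(x_j),\qquad f_j=B_j^T\beta_j ,
\]
and we call $f_j$ its $j$th centered component.

\subsection{Penalized DPD Loss}

The group norm in \cite{cm} is $(\beta_j^TD_j\beta_j)^{1/2}$ with $D_j=\int_0^1B_jB_j^T$, and this equals $\|f_j\|$. Up to a constant, their criterion is therefore
\begin{equation}\label{eq:L}
L(f)=F(f)+\sum_{j=1}^pP_\lambda(\|f_j\|),\qquad F(f)=\Pn\,\rho(Y-f),\qquad f\in\cF .
\end{equation}
For a local minimizer $\widehat f$, the estimate of $g_j$ is $\widehat f_j=B_j^T\widehat\beta_j$.

\section{Asymptotic results}\label{sec:asymp}

We use the following assumptions.
\begin{itemize}
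\item[(A1)] The number $q$ and the nonzero functions $g_1,\dots,g_q$ are fixed. These functions are H\"older smooth of order $d$, where $2<d\le r$.
\item[(A2)] The density of $X$ on $[0,1]^p$ lies between two positive constants.
\item[(A3)] The error has a fixed distribution and is independent of $X$. For some $\theta\in\mathbb R$,
\[
\E\rho'(\epsilon-\theta)=0\qquad\text{and}\qquad \E\rho''(\epsilon-\theta)>0 .
\]
\item[(A4)] Either $\kappa_n\to0$, or the error has a density.
\end{itemize}

Assumptions (A1) and (A2) are the smoothness, sparsity and design conditions of \cite{cm}. Independence of $\epsilon$ and $X$ is implicit there, since the maximal inequality is obtained by conditioning on the covariates. Assumption (A4) serves only to make the minimizer strict, and it holds for SCAD and MCP. Its first alternative is a local form of the condition $\lambda\kappa_0=o(1)$ on the maximum concavity, which is invoked in the proof in \cite{cm} although the statement there has $\lambda\kappa_0=o(m)$.

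The shift $\theta$ lets the intercept absorb any asymmetry of the errors, as is customary in robust regression \cite{cw}. The next result shows that a suitable shift nearly always exists.

\begin{proposition}\label{prop:curv}
A number $\theta$ as in (A3) exists in each of the following cases:
\begin{itemize}
\item[(i)] $\nu\operatorname{Var}(\epsilon)<\sigma^2$;
\item[(ii)] the error distribution and $\sigma$ are arbitrary, and $\nu$ lies outside a countable set determined by them.
\end{itemize}
\end{proposition}

In \cite{cm}, $\sigma^2$ is the error variance. Thus $\theta$ exists for every $\nu\in(0,1)$ and for all but countably many $\nu\ge1$.

We take two textbook facts from spline theory.
\begin{itemize}
\item[] \emph{Fact 1} (\cite[Chapter XII]{deboor}). Under (A1), there are $s_j^*\in\cG$ with $\|g_j-s_j^*\|_\infty\le Cm^{-d}$ for $j\le q$.
\item[] \emph{Fact 2} (\cite[Chapter 5]{dl}). The B-splines are nonnegative and sum to one. Each is supported on at most $r$ knot intervals, and $b_kb_l=0$ when $|k-l|\ge r$. Moreover, $c|v|^2\le m\|b^Tv\|^2\le C|v|^2$ for all $v\in\mathbb R^{m+1}$.
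\end{itemize}
Fix any approximants as in Fact 1, and define $\beta_j^*$ by $B_j^T\beta_j^*=s_j^*-\Pn s_j^*(X_j)$. Put
\[
\gamma_n=\sqrt{m/n}+m^{-d}+a_n .
\]

\begin{theorem}\label{thm:main}
Under (A1)--(A3), there is a constant $C_0\ge1$ with the following property. Suppose that $m\to\infty$, $\lambda^2m\to0$ and, for large $n$,
\begin{equation}\label{eq:lam}
\lambda\ge C_0\left(\gamma_n+\sqrt{(\log p)/n}\right).
\end{equation}
Then, with probability tending to one, the criterion \eqref{eq:L} has a local minimizer for which $\widehat\beta_j=0$ exactly when $j>q$. This minimizer is strict under (A4). It satisfies $\sum_{j\le q}\|\widehat f_j-g_j\|^2=O_p(\gamma_n^2)$ and
\begin{equation}\label{eq:rate}
\sum_{j=1}^q|\widehat\beta_j-\beta_j^*|^2=O_p\left(\frac{m^2}{n}+\frac1{m^{2d-1}}+ma_n^2\right).
\end{equation}
\end{theorem}

The three terms in \eqref{eq:rate} come from the noise, the spline approximation and the penalty. Whenever $ma_n^2=O(\lambda^2)$, the bound implies \eqref{eq:cm} for every $\alpha>0$. For SCAD and MCP the last term vanishes, and substitution gives the following consequence.

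\begin{corollary}
Assume (A1)--(A3), and use SCAD or MCP with $m\asymp n^{1/(2d+1)}$. If $\log p=o(n^{2d/(2d+1)})$, then some sequence $\lambda$ meets the conditions of Theorem \ref{thm:main}. For each such sequence,
\[
\sum_{j=1}^q\|\widehat f_j-g_j\|^2=O_p\big(n^{-2d/(2d+1)}\big).
\]
\end{corollary}

This is the optimal univariate rate. The range of $p$ is the one that \cite{cm} gives for sub-Gaussian errors, and it is now available even for errors without a mean.

\subsection{Why the Statement Must Be Corrected}

Consider $p=2$ and $q=1$, with $X$ uniform on the square, $\mu=0$ and $g_1(x)=s_1^*(x)=x-\frac12$. Let $\epsilon=\pm1$ be an independent fair sign, and take $\sigma=1$, cubic splines and $m\asymp n^{1/5}$. With $d=3$ and $\alpha=2$, each case below satisfies all the hypotheses of \cite[Theorem 2]{cm}. The right side of \eqref{eq:cm} is then $O_p(n^{-3/5}\log n)$.

\begin{proposition}\label{prop:counter}
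In this model, take any one of the following:
\begin{itemize}
\item[(i)] the SCAD penalty, $\nu=1/2$ and $\lambda=o(\sqrt{m/n})$;
\item[(ii)] the $L_1$ penalty $P_\lambda(t)=\lambda t$, $\nu=1/2$ and $\lambda=n^{-1/3}$;
\item[(iii)] the SCAD penalty, $\nu=1$ and $\lambda=n^{-1/3}$.
\end{itemize}
For every fixed $M$, with probability tending to one, no local minimizer of $L$ satisfies both $\widehat\beta_2=0$ and $|\widehat\beta_1-\beta_1^*|^2\le Mn^{-3/5}\log n$.
\end{proposition}

Case (i) shows that $\lambda$ needs a lower bound, and that the order $\sqrt{m/n}$ in \eqref{eq:lam} cannot be reduced. Case (ii) shows that the slope of the penalty must be restricted. In case (iii), every hypothesis of Theorem \ref{thm:main} holds except the curvature condition in (A3).

\section{Summary and Conclusions}\label{sec:concl}

Once its missing hypotheses are supplied, the selection theorem for the penalized DPD estimator follows from three elementary estimates and two comparisons of the criterion. The proof of Theorem \ref{thm:main} uses nothing about $\rho$ beyond (A3) and three bounded derivatives, so it applies to other smooth robust losses.

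We have not shown that (A4) is necessary, nor that the terms $m^{-d}$ and $\sqrt{(\log p)/n}$ in \eqref{eq:lam} are. Like the argument of \cite{cm}, ours concerns a local minimizer at a fixed scale. Estimation of $\sigma$ and the data-driven choice of $\nu$ and $\lambda$ are left for future work.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\large\bf Supplementary Material\end{center}

\section{Proof of Theorem \ref{thm:main}}

Put $\xi=\epsilon-\theta$. Condition \eqref{eq:lam} and $\lambda^2m\to0$ imply that $m^2/n\to0$ and $m\log(pm)/n\to0$.

All norms on the polynomials of degree less than $r$ are equivalent. After rescaling, this gives $\sup_Is^2\le Cm\int_Is^2$ for every $s\in\cG$ and every knot interval $I$. Next, each $h\in\cA$ can be written as $\int h+\sum_{j\le q}s_j(x_j)$ with $\int s_j=0$. These $q+1$ terms are orthogonal, so each has norm at most $\|h\|$. Hence
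\begin{equation}\label{eq:sup}
\|h\|_\infty\le C\sqrt m\,\|h\|,\qquad h\in\cA .
\end{equation}

\begin{lemma}\label{lem}
With probability tending to one, the following hold for all $j\le p$, $s\in\cG$ and $h\in\cA$:
\begin{itemize}
\item[(a)] $\|s(X_j)\|_n\le C\|s\|$, \ and \ $\|h\|_n+\sum_{l\le q}\|h_l\|\le C\|h\|$;
\item[(b)] $|\Pn[\rho'(\xi)s(X_j)]|\le C\sqrt{(m+\log j)/n}\,\|s\|$;
\item[(c)] $\Pn[\rho''(\xi)h^2]\ge c\|h\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The number $N$ of observations with $X_{ij}\in I$ is binomial with mean at most $M=Cn/m$. Thus $\E e^N\le e^{2M}$ and $\Pr(N>3M)\le e^{-M}$. Since $p(m+1)e^{-M}\to0$, we may assume that all these counts are at most $3M$. Then
\[
\|s(X_j)\|_n^2\le\frac{3M}{n}\sum_I\sup_Is^2\le C\|s\|^2 .
\]
The bound for $h$ follows from its orthogonal decomposition, because $h_l=s_l-\Pn s_l(X_l)$.

(b) Condition on covariates for which (a) holds. The variable $\rho'(\xi)$ is bounded and has mean zero. For $\|s\|\le1$, Hoeffding's inequality therefore gives $\Pr(\Pn[\rho'(\xi)s(X_j)]>t)\le e^{-cnt^2}$. The unit ball of $\cG$ has a $\frac12$-net of at most $5^{m+1}$ points, and the norm of a linear functional is at most twice its maximum over the net \cite[Chapter 4]{versh}. Choose $t$ by $cnt^2=2(m+\log j)$. The total probability of failure is at most $5^{m+1}e^{-2m}\sum_jj^{-2}\to0$.

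(c) Let $\phi$ be the vector of an orthonormal basis of $\cA$. By \eqref{eq:sup}, $|\phi(x)|^2=\sup_{\|h\|=1}h(x)^2\le Cm$. Consequently,
\begin{equation}\label{eq:gram}
\E\big|(\Pn-\E)[\rho''(\xi)\phi\phi^T]\big|^2\le\frac Cn\,\E|\phi(X)|^4\le\frac{Cm^2}{n}\to0 .
\end{equation}
By (A2) and (A3), $\E[\rho''(\xi)h^2]=\E\rho''(\xi)\,\E h^2\ge c\|h\|^2$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f^*=\mu+\theta+\sum_{j\le q}s_j^*(x_j)$. Then $f_j^*=B_j^T\beta_j^*$ and $|Y-f^*-\xi|\le Cm^{-d}$. Take $n$ large, and work on the event where Lemma \ref{lem} holds and $\max_{j\le q}|\Pn g_j(X_j)|\le\sqrt{m/n}$. By Chebyshev's inequality, its probability tends to one. On this event, $\|f_j^*-g_j\|_\infty\le C\gamma_n$. None of the constants $c,C$ below depends on $C_0$.

\medskip\noindent\emph{Step 1: Consistency.}
Let $\cB=\{f\in\cA:\|f-f^*\|\le\lambda\}$. By \eqref{eq:sup}, every $f\in\cB$ satisfies $|Y-f-\xi|\le C(\sqrt m\,\lambda+m^{-d})\to0$. Since $\rho'''$ is bounded, parts (a) and (c) of the lemma give
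\begin{equation}\label{eq:convex}
\Pn[\rho''(Y-f)h^2]\ge c\|h\|^2,\qquad f\in\cB,\ h\in\cA .
\end{equation}
Also, for $f\in\cB$ and $j\le q$ we have $\|f_j-g_j\|\le C\lambda$. So $\|f_j\|$ lies in $[t_0,\infty)$, where $P_\lambda$ has Lipschitz constant $a_n$. In particular, $f_j\ne0$.

Let $\widehat f$ minimize $L$ over the compact set $\cB$, and from now on put $h=\widehat f-f^*$. Taylor's formula, \eqref{eq:convex}, (a) and (b) yield
\[
0\ge L(\widehat f)-L(f^*)\ge\frac c2\|h\|^2-\Pn[\rho'(Y-f^*)h]-a_n\sum_{j\le q}\|h_j\|\ge\frac c2\|h\|^2-C\gamma_n\|h\| .
\]
Hence $\|h\|\le C\gamma_n$, and so $\|\widehat f_j-g_j\|\le C\gamma_n$. Because $\gamma_n\le\lambda/C_0$, the point $\widehat f$ is interior to $\cB$ in $\cA$ when $C_0$ is large.

\medskip\noindent\emph{Step 2: Sparsity.}
Every element of $\cF$ close enough to $\widehat f$ can be written as $f+u$, where $f\in\cB$ and $u=\sum_{j>q}u_j(x_j)$ has centered components, with
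\[
\|f-\widehat f\|\le\gamma_n,\qquad T:=\sum_{j>q}\|u_j\|\le\gamma_n .
\]
By (a), $\|u\|_n\le CT$ and $\|Y-f-tu-\xi\|_n\le C\gamma_n$ for $0\le t\le1$. The mean value theorem, the Cauchy--Schwarz inequality, (b) and \eqref{eq:lam} now give
\[
|F(f+u)-F(f)|\le|\Pn[\rho'(\xi)u]|+C\gamma_n\|u\|_n\le C\Big(\gamma_n+\sqrt{(\log p)/n}\Big)T\le\frac{C\lambda T}{C_0}.
\]
For small $T$, adding $u$ raises the penalty by at least $c_P\lambda T/2$. If $C_0$ is large, it follows that, in a neighborhood of $\widehat f$,
\begin{equation}\label{eq:gain}
L(f+u)\ge L(f)+c_P\lambda T/4\ge L(\widehat f)+c_P\lambda T/4 .
\end{equation}
Thus $\widehat f$ is a local minimizer on all of $\cF$.

\medskip\noindent\emph{Step 3: Strictness.}
By \eqref{eq:gain}, it suffices to show that $L$ has only one minimizer on $\cB$. Suppose first that $\kappa_n\to0$. The function $P_\lambda(t)+\kappa_nt^2/2$ is convex and nondecreasing on $[t_0,\infty)$, so its value at $\|f_j\|$ is convex in $f\in\cB$. By \eqref{eq:convex} and (a), $F(f)-\frac{\kappa_n}2\sum_{j\le q}\|f_j\|^2$ is strictly convex on $\cB$. Adding these functions shows that $L$ is strictly convex there.

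Suppose instead that the error has a density. We use the standard envelope argument. For fixed covariates, $V=\min_{\cB}L$ is a Lipschitz function of $(Y_1,\dots,Y_n)$. By Rademacher's theorem, it is almost surely differentiable at the observed responses. For any minimizer $f$, the difference $L(f)-V$ is a nonnegative function of the responses that vanishes at this point. Hence $\rho'(Y_i-f(X_i))=n\,\partial V/\partial Y_i$ for all $i$. All minimizers therefore give the same gradient of $F$, and by \eqref{eq:convex} they coincide.

\medskip\noindent\emph{Step 4: From functions to coefficients.}
If the eigenvalues of $D_j$ were of order $1/m$, as asserted in \cite{cm}, then \eqref{eq:rate} would follow at once from Step 1. However, $\sum_{k\le m}B_{kj}=-B_{m+1,j}$ shows that the smallest one is $O_p(m^{-2})$. This step handles the one exceptional direction.

Fix $j\le q$ and write $h_j=b^Tv$. Fact 2 gives $|v|\le C\sqrt m\,\gamma_n$, and the same bound holds for the B-spline coefficients of every $h_l$. Since the B-splines sum to one, $\widehat\beta_{kj}-\beta^*_{kj}=v_k-v_{m+1}$. So it remains to prove that $v_{m+1}=O_p(\gamma_n)$.

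Put $w=\int_0^1\rho''(Y-f^*-th)\,dt$ and $A=m\Pn[w\,b(X_j)b(X_j)^T]$. By \eqref{eq:convex}, (a) and Fact 2, the eigenvalues of $A$ lie in an interval $[c,C]$, and $A_{kl}=0$ when $|k-l|\ge r$. In the series $A^{-1}=C^{-1}\sum_{i\ge0}(I-A/C)^i$, only terms with $i\ge|k-l|/r$ contribute to entry $(k,l)$. This gives the familiar decay \cite{dms}
\[
|(A^{-1})_{kl}|\le C\tau^{|k-l|}\qquad\text{for a constant }\tau<1 .
\]

By (a) and Fact 2, $\Pn b_k(X_j)=\sum_{|l-k|<r}\Pn[(b_kb_l)(X_j)]\le C/m$. By \eqref{eq:sup}, $\|\widehat f_j\|_\infty\le C$. Stationarity of $\widehat f$ in the direction $b_k(x_j)$ therefore gives
\[
\big|\Pn[\rho'(Y-\widehat f)\,b_k(X_j)]\big|=\frac{P_\lambda'(\|\widehat f_j\|)}{\|\widehat f_j\|}\left|\int\widehat f_jB_{kj}\right|\le\frac{Ca_n}{m}.
\]
Substitute $\rho'(Y-\widehat f)=\rho'(Y-f^*)-wh=\rho'(\xi)-w\sum_{l\le q}h_l+O(\gamma_n)$, and isolate the term $l=j$. Expand each other $h_l$ in B-splines, bound $|w|$ by a constant, and apply the Cauchy--Schwarz inequality to the coefficients. We obtain $|(Av)_k|\le C\gamma_nU_k$, where
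\[
U_k=1+\sqrt{mn}\,\big|\Pn[\rho'(\xi)b_k(X_j)]\big|+m^{3/2}\sum_{l\le q,\ l\ne j}\big|\Pn[b_k(X_j)b(X_l)]\big| .
\]
The scalar average here has second moment at most $C/(mn)$. Each vector average has $m+1$ entries with means $O(m^{-2})$, and total variance at most $\E b_k^2(X_j)/n\le C/(mn)$. As $m^2\le n$, its second moment is $O(m^{-3})$. Thus $\E U_k\le C$ for every $k$, and Markov's inequality gives
\[
|v_{m+1}|\le C\gamma_n\sum_{k=1}^{m+1}\tau^{m+1-k}U_k=O_p(\gamma_n). \qedhere
\]
\end{proof}

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:curv}]
The function $t\mapsto\E\exp\{-\nu(\epsilon-t)^2/(2\sigma^2)\}$ is smooth and positive, and it vanishes at infinity. Let $\theta$ be a maximizer. Then $\E\rho'(\epsilon-\theta)=0$ and $\E\rho''(\epsilon-\theta)\ge0$, and we must show that the inequality is strict.

(i) Put $W=\exp\{-\nu(\epsilon-\theta)^2/(2\sigma^2)\}$. Comparison with $t=\E\epsilon$ and Jensen's inequality give $\E W\ge\exp\{-\nu\operatorname{Var}(\epsilon)/(2\sigma^2)\}>e^{-1/2}$. Now $\rho''(\epsilon-\theta)$ is a positive multiple of $W(1+2\log W)$, which is convex in $W$. By Jensen's inequality again,
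\[
\E[W(1+2\log W)]\ge(\E W)(1+2\log\E W)>0 .
\]

(ii) We use a simple case of the principle that solutions of the heat equation rarely have multiple zeros; compare \cite{ang}. The function $H(t,s)=s^{-1/2}\E\exp\{-(\epsilon-t)^2/(4s)\}$ satisfies $\partial_sH=\partial_t^2H$. For each $s>0$, it is analytic and nonconstant in $t$. At a point where $\partial_tH=\partial_t^2H=0$, let $k\ge3$ be the least positive integer with $\partial_t^kH\ne0$. The map $(\partial_t^{k-2}H,\partial_t^{k-1}H)$ vanishes there, and its Jacobian determinant is $-(\partial_t^kH)^2\ne0$. For each $k$, such zeros are isolated, so there are countably many in all. It suffices that $s=\sigma^2/(2\nu)$ avoid their second coordinates.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
All bounds below hold with probability tending to one, uniformly over the minimizers in question. Put $\delta=n^{-2/5}\asymp\sqrt{m/n}$. The calculation \eqref{eq:gram}, with $1$ in place of $\rho''(\xi)$ and $\cF$ in place of $\cA$, gives
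\begin{equation}\label{eq:inner}
\Pn[f\tilde f]=\int f\tilde f+O_p(n^{-3/10})\|f\|\|\tilde f\|\qquad\text{uniformly in }f,\tilde f\in\cF .
\end{equation}
Let $\mathcal S_j$ be the set of splines $s(x_j)$ with $\Pn s=0$ and $\|s\|=1$, and let $N_j=\max_{s\in\mathcal S_j}\Pn[\epsilon s]$. By \eqref{eq:inner}, $nN_j^2$ is comparable to the squared length of a rank-$m$ projection of the vector of signs. Given the covariates, this squared length has mean $m$ and variance at most $2m$. Hence $N_j\asymp\delta$.

Suppose that $\widehat f$ is a local minimizer with the two stated properties. Then $Y-\widehat f=\epsilon-z-h$, where $z$ is a constant and $h=B_1^T(\widehat\beta_1-\beta_1^*)$. Fact 2, \eqref{eq:inner} and \eqref{eq:sup} give $\|h\|\le C\delta\sqrt{\log n}$ and $\|h\|_\infty\le n^{-1/10}$. Since $\rho'(x)$ has the sign of $x$, the intercept equation $\Pn\rho'(Y-\widehat f)=0$ forces $|z|\le2$.

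Write $\rho'(\epsilon-z)=R_0(z)+R_1(z)\epsilon$. Here $R_1(0)=\rho'(1)>0$, and $R_0(z)$ is a positive multiple of
\[
e^{-\nu(1+z^2)/2}\,(\tanh\nu z-z)\cosh\nu z .
\]
For $\nu\le1$, this gives $|R_0(z)|\ge c|z|^3$ on $[-2,2]$. The intercept equation then yields $|z|^3\le C(|\Pn\epsilon|+\|h\|_n)$, so $|z|\le n^{-1/10}$. Because $\rho''(\epsilon)=\rho''(1)$, expansion in $h$ shows that, uniformly in $s\in\mathcal S_1\cup\mathcal S_2$,
\[
\Pn[\rho'(Y-\widehat f)s]=\rho'(1)\,\Pn[\epsilon s]-\rho''(1)\,\Pn[hs]+o_p(\delta).
\]
Let $G_j$ be the maximum of the left side over $\mathcal S_j$. Local minimality requires $G_1=P_\lambda'(\|\widehat f_1\|)$ and $G_2\le\lambda$. Each case contradicts one of these requirements.

In case (i), take $s\in\mathcal S_2$. Then $\int hs=\int h\int s$, and \eqref{eq:inner} gives $\int s=O_p(n^{-3/10})$. A second use of \eqref{eq:inner} gives $\Pn[hs]=o_p(\delta)$. Hence $G_2\ge c\delta>\lambda$.

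In case (ii), $G_1\le C\delta\sqrt{\log n}<\lambda=P_\lambda'(\|\widehat f_1\|)$.

In case (iii), $\rho''(1)=0$, so $G_1\ge c\delta>0=P_\lambda'(\|\widehat f_1\|)$.
\end{proof}

\end{document}
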